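# How Many Regions Do Convex Combinations of Local Models Need? Skew Partitions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The C2LM method of Zantedeschi, Emonet and Sebban cuts the input space into regions and predicts distances with one convex combination of Mahalanobis models per pair of regions. Its known guarantee controls the gap between training and test loss, but not how small the loss can be. We study how many regions are needed to reach a mean absolute error $\epsilon$. Pairs are uniform in $[0,1]^d$ with $d\ge3$, the target is a metric with $m\ge2$ controlled derivatives, the partition is fixed before the target, and the local models may be chosen freely. Round cells require order $\epsilon^{-d}$ regions. In dimension three, the optimum over all partitions has order $\epsilon^{-5/2}$ and is attained by needles along the Hopf fibration. For convex regions, the exact exponent is $d-\frac12\lfloor\frac{d-1}2\rfloor$. For arbitrary regions, when $d\ge6$ and $m\le d$, it lies within $5/2$ of $\frac d2(1+\frac1m)$. These gains need local models of growing norm: with bounded norms, no partition improves on $\epsilon^{-d}$.

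## 1. Introduction

A local metric describes one part of the input space, so it gives no direct way to compare points from different parts. C2LM [1] addresses this by learning a convex combination of the local metrics for every pair of regions. Its regions come from k-means, and its experiments report the test loss as a function of their number $K$. This number also sets the cost of the method, which has about $K^3$ weights.

We ask how fast the loss can decrease with $K$. Cubes of side $\epsilon$ give an error of order $\epsilon$ with $K=\epsilon^{-d}$. One might expect this to be optimal for a partition chosen without labels, since such a partition has no reason to prefer any direction.

It is not optimal, because the regions are used in pairs. On a pair of regions, the prediction is a homogeneous function of $x-y$. If the regions are round, many pairs $(x,y)$ share a direction, and the model cannot fit them separately. If the regions are two skew segments, the direction of $x-y$ determines both endpoints, and every affine function of $(x,y)$ is a linear function of $x-y$. So it pays to use thin regions, most pairs of which are skew.

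In the setting of the abstract, we make three contributions.

1. We construct skew partitions that need polynomially fewer regions than round ones.
2. We prove lower bounds for every choice of local models and weights, hence for every sample size and regularizer. They match the constructions up to a constant factor in dimension three. For convex regions, they match in the exponent in every dimension $d\ge3$.
3. We show that any polynomial gain forces polynomial growth of the Lipschitz constant in the generalization bound of [1].

The table gives the exponent $\alpha$ in $K\approx\epsilon^{-\alpha}$.

| Regions | $d=3$ | General $d$ |
|---|---|---|
| Round | $3$ | $d$ |
| Convex | $5/2$ | $d-\frac12\lfloor\frac{d-1}2\rfloor$ |
| Arbitrary | $5/2$ | $\frac d2(1+\frac1m)+O(1)$, for $d\ge6$ and $m\le d$ |

Section 2 reviews earlier work and Section 3 states the results. Section 4 proves the lower bounds, and Section 5 gives the constructions.

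## 2. Related Work

Local metrics have been attached to clusters [2], combined with weights that depend on one point [3], and applied to color differences [4]. Weights indexed by pairs of regions were introduced in [1], with a generalization bound based on algorithmic robustness [5]. Sample complexity bounds for a single Mahalanobis metric appear in [6]. These guarantees concern estimation. We know of no earlier bounds on the best approximation error of C2LM over partitions.

The closest results are in anisotropic approximation. Davydov [7] showed that piecewise constants on $K$ convex cells approximate smooth functions with error $K^{-2/(d+1)}$, against $K^{-1/d}$ for isotropic cells. Davydov, Kozynenko and Skorokhodov [8] extended this to wider Sobolev classes. Their cells are aligned with the gradient of the target. Ours do not depend on the target, and their useful property is their position relative to one another.

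Fibrations of Euclidean space by pairwise skew affine subspaces were studied by Ovsienko and Tabachnikov [9] and by Harrison [10]. We borrow the classical Hopf examples, which fiber $\mathbb R^3$, $\mathbb R^7$ and $\mathbb R^{15}$. Our volume count resembles the counting bound for Sidon sets. Writing a Euclidean norm as a mixture of absolute values of linear forms, and normalizing that mixture before using random signs, are standard ideas from the theory of zonoids [11].

## 3. Partitions for Convex Combinations of Local Models

### 3.1. Notations

Let $d\ge3$, $U=[0,1]^d$ and $V=[-1,2]^d$. We write $|\cdot|$ for the Euclidean norm and $v=x-y$. Throughout, $k=\lfloor(d-1)/2\rfloor$.

**Definition 1 (Predictor).** Let $R_1,\dots,R_K$ be a measurable partition of $U$, with empty regions allowed. A predictor on it is given by matrices $L_1,\dots,L_K$ and probability vectors $W_{ij}=W_{ji}\in\mathbb R^K$. For $x\in R_i$ and $y\in R_j$, it outputs
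$$t(x,y)=N_{ij}(x-y),\qquad N_{ij}(v)=\sum_{z=1}^K W_{ijz}\,|L_zv|.$$
We call $R_i\times R_j$ a *block*. The loss of $t$ on a target $\rho$ is $\mathcal L(t,\rho)=\int_{U^2}|t-\rho|$.

This is the model and loss of [1] under the uniform distribution. We do not require $L_z$ to be fitted on $R_z$ alone. This freedom is that of the joint learning proposed in the conclusion of [1].

**Definition 2 (Targets).** For an integer $m\ge2$, let $\mathcal T_m(A)$ be the set of metrics $\rho$ on $V$ that are $C^m$ off the diagonal and satisfy
$$\rho(x,y)\ge |x-y|/A,\qquad |\partial^\alpha\rho(x,y)|\le A|x-y|^{1-|\alpha|}\quad(0\le|\alpha|\le m).$$

For suitable $A$, examples include $1-e^{-|x-y|}$ and $|\Phi(x)-\Phi(y)|$, where $\Phi$ is a smooth embedding. By the triangle inequality, every target is $A$-Lipschitz in each argument.

Fix $\kappa\ge2\sqrt d$. A region is *round* if it is convex and contains a ball of radius at least its diameter divided by $\kappa$. Cubes are round, as are the Voronoi cells of evenly spread centroids for suitable $\kappa$.

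Constants $c,C>0$ depend only on $d,m,A,\kappa$, and $\asymp$ denotes equality up to such constants.

### 3.2. Approximation Problem

**Definition 3 (Adequate partition).** A partition is $\epsilon$-adequate if, for every $\rho\in\mathcal T_m(A)$, some predictor on it has $\mathcal L(t,\rho)\le\epsilon$. Let $K_{\rm round}$, $K_{\rm conv}$ and $K_{\rm all}$ be the least sizes of $\epsilon$-adequate partitions with round, convex and arbitrary regions.

**Theorem 1.** *Let $d\ge3$, $m\ge2$ and $A\ge A_0(d,m)$. For all sufficiently small $\epsilon$, the following hold.*

*(a) $K_{\rm round}\asymp\epsilon^{-d}$.*

*(b) We have*
$$c\,\epsilon^{-(d-k/2)}\le K_{\rm conv}\le C\big(\epsilon^{-1}\log(1/\epsilon)\big)^{d-k/2}.$$
*The logarithm can be removed if $d$ is even or $d\in\{3,7,15\}$.*

*(c) $K_{\rm all}\ge c\,\epsilon^{-(d+2)/2}$. In particular, $K_{\rm all}\asymp\epsilon^{-5/2}$ when $d=3$.*

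*(d) If $d\ge6$ and $m\le d$, then*
$$c\,\epsilon^{-\frac{d-1}2(1+\frac1m)}\le K_{\rm all}\le C\,\epsilon^{-\frac d2(1+\frac1m)-\frac52(1-\frac1m)}.$$

For $m\ge d\ge6$, parts (c) and (d) place the exponent between $d/2+1$ and $d/2+3$, since $\mathcal T_m(A)\subset\mathcal T_d(A)$.

In the upper bounds, the local models do not depend on the target either. Only the weights do. In the lower bounds of (a), (b) and (c), the $N_{ij}$ may be arbitrary seminorms.

**Theorem 2.** *Let $d\ge3$. There is a metric $\rho_0$, belonging to $\mathcal T_m(A_0(d,m))$ for every $m$, with the following property. If $\Lambda\ge1$, every predictor with $K$ regions and $\max_z\|L_z\|_2\le\Lambda$ satisfies*
$$\mathcal L(t,\rho_0)\ge c\,\Lambda^{-(d-1)}K^{-1/d}.$$

The quantity $\max_z\|L_z\|_2$ is the constant in Lemma 4 of [1]. While it stays bounded, round regions are therefore optimal up to a constant factor.

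## 4. Lower Bounds

### 4.1. Test metrics

With $a=1/(10\sqrt d)$, set
$$X=[0,a]^{d-1}\times[\tfrac9{10},1],\qquad Y=[0,a]^{d-1}\times[0,\tfrac1{10}],\qquad \mu=\operatorname{vol}(X\times Y).$$
Let $X^+$ and $Y^+$ be their $1/100$-neighborhoods. Fix a smooth concave nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(u)=u$ for $u\le1/2$ and $\phi(u)=1$ for $u\ge2$. Concavity gives $\phi(u)\ge\min(1,u/2)$.

**Lemma 1.** *Let $F:X^+\times Y^+\to[1,2]$ be $C^m$. Then $F$ agrees on $X\times Y$ with a metric in $\mathcal T_m(A)$, where $A$ depends only on $d$, $m$ and a bound on the $C^m$ norm of $F$.*

*Proof.* Take a smooth cutoff $0\le\chi\le1$ supported in $X^+\times Y^+$ and equal to $1$ on $X\times Y$. Put $f_0=\chi\cdot(F-1)$ and $f(x,y)=f_0(x,y)+f_0(y,x)$. Then $0\le f\le1$, and $f=0$ when $|x-y|<1/2$. Choose $L\ge\max(8,2\operatorname{Lip}f)$ and define
$$\rho(x,y)=\phi(L|x-y|)+f(x,y).$$
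This equals $F$ on $X\times Y$ and satisfies the bounds of Definition 2.

It remains to check $\rho(x,z)\le\rho(x,y)+\rho(y,z)$. If $f(x,z)=0$, this holds because $\phi(L|x-y|)$ is a metric and $f\ge0$. Otherwise $|x-z|\ge1/2$, and by symmetry we may assume $|x-y|\ge1/4$. Then
$$\rho(x,z)-\rho(x,y)=f(x,z)-f(x,y)\le\min(1,L|y-z|/2)\le\rho(y,z).\qquad\square$$

On $X\times Y$, write $v=\ell\,(w,1)$, so that $\ell\in[4/5,1]$, $w\in\mathbb R^{d-1}$ and $|w|\le1/8$. Put $\xi=(x,\ell)\in\mathbb R^{d+1}$. The pair $(w,\xi)$ is a system of coordinates, with $dx\,dy=\ell^{d-1}dw\,d\xi$. By Lemma 1, we may use the targets
$$F_0=\ell\big(\tfrac32-|w|^2\big),\qquad F_l=\ell\big(\tfrac32+\tfrac14\xi_l\big)\quad(1\le l\le d+1),\qquad F_*=2-\tfrac14(|x|^2+|y|^2).$$

Until Section 4.4, fix an $\epsilon$-adequate partition. Let $X_i=R_i\cap X$, $Y_j=R_j\cap Y$ and $P_{ij}=X_i\times Y_j$, discarding those of volume zero. On $P_{ij}$, every predictor has the form $\ell\,g_{ij}(w)$, where $g_{ij}=N_{ij}(\cdot,1)$ is convex.

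The next lemma says that the block and the direction $w$ must locate the pair.

**Lemma 2.** *There are continuous maps $\hat\xi_{ij}:\mathbb R^{d-1}\to\mathbb R^{d+1}$ such that*
$$\sum_{i,j}\int_{P_{ij}}|\xi-\hat\xi_{ij}(w)|\le C\epsilon.\tag{1}$$
*There is also a set $G\subset X\times Y$ of volume at least $0.9\mu$ such that, for all $i,j$ and all measurable $\Omega\subset\mathbb R^{d-1}$,*
$$\operatorname{vol}\big(G\cap P_{ij}\cap\{w\in\Omega\}\big)\le C\epsilon^{d+1}\operatorname{vol}\Omega.\tag{2}$$

*Proof.* Take a predictor $\ell\,g^{(l)}_{ij}(w)$ of loss at most $\epsilon$ for $F_l$, and let the $l$-th coordinate of $\hat\xi_{ij}$ be $4g_{ij}^{(l)}-6$. This gives (1).

Let $G$ be the set where $|\xi-\hat\xi_{ij}(w)|\le C_1\epsilon$. By Markov's inequality, it has the required volume for a large constant $C_1$. Integrating first in $\xi$ gives (2). $\square$

### 4.2. Derivation for Arbitrary Regions

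*Proof of the lower bound in Theorem 1(c).* Take a predictor $\ell\,g_{ij}(w)$ of loss at most $\epsilon$ for $F_0$. Put $\Gamma_{ij}(w)=g_{ij}(w)+|w|^2$ and
$$\Omega_{ij}=\{w:|w|\le1/8,\ |\Gamma_{ij}(w)-3/2|\le C_2\epsilon\}.$$
For a large constant $C_2$, the pairs with $w\in\Omega_{ij}$ fill at least half of $X\times Y$.

Use polar coordinates about the minimizer of $\Gamma_{ij}$ on the ball $|w|\le1/8$. Along each ray inside this ball, $\Gamma_{ij}$ has right derivative at least $2r$ at distance $r$. Since $d\ge3$ and $r\le1$, we have $r^{d-2}dr\le r\,dr\le\frac12d\Gamma_{ij}$. Hence $\operatorname{vol}\Omega_{ij}\le C\epsilon$. Summing (2) over the blocks gives $0.4\mu\le CK^2\epsilon^{d+2}$. $\square$

*Proof of the lower bound in Theorem 1(d).* The idea is that each block must spread over many small cells, and that a mixture of Mahalanobis norms cannot follow independent signs on them.

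Cut every side of $X\times Y$ into $1/h$ equal parts. For each resulting cell $Z$, take a smooth function $0\le\psi_Z\le1$ supported in $Z$ and equal to $1$ on nine tenths of it, with derivatives of order at most $m$ bounded by $Ch^{-m}$. For independent uniform signs $\sigma_Z$, let
$$F_\sigma=\tfrac32+\tfrac12h^m\sum_Z\sigma_Z\psi_Z.$$
Lemma 1 applies uniformly in $h$ and $\sigma$. We also write $\sigma$ for the function equal to $\sigma_Z$ on $Z$.

Put $\mu_{ij}=\operatorname{vol}P_{ij}$ and consider the norm $\|p\|_{ij}=\mu_{ij}^{-1}\int_{P_{ij}}|\langle p,v\rangle|$ on $\mathbb R^d$. By Auerbach's lemma, it has a basis $p_1,\dots,p_d$ of unit vectors in which every unit vector has coordinates in $[-1,1]$. Let $H_{ij}$ be the subset of $G\cap P_{ij}$ where
$$\sum_l|\langle p_l,v\rangle|\le10d\qquad\text{and}\qquad\sum_Z\psi_Z=1.$$
The union $H$ of these sets has volume at least $0.7\mu$ and does not depend on the signs. On a cell, $w$ ranges over a set of volume at most $Ch^{d-1}$. So (2) gives
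$$\operatorname{vol}(H_{ij}\cap Z)\le\nu:=C\epsilon^{d+1}h^{d-1}.$$

Define
$$S_{ij}=\sup_{u\in[-1,1]^d}\Big|\int_{H_{ij}}\sigma\,\Big|\sum_lu_l\langle p_l,v\rangle\Big|\,\Big|\le10d\,\mu_{ij}.$$
We use Dudley's entropy bound [12, Section 2.2] in the following form. If $f_Z(0)=0$ and $f_Z$ is $\lambda_Z$-Lipschitz on $[-1,1]^d$, then $\mathbb E\sup_u|\sum_Z\sigma_Zf_Z(u)|\le C(\sum_Z\lambda_Z^2)^{1/2}$. Here $\lambda_Z\le C\operatorname{vol}(H_{ij}\cap Z)$, so
$$\mathbb E S_{ij}\le C\sqrt{\nu\mu_{ij}}.$$

For a standard Gaussian vector $g$, we have $|Lv|=\sqrt{\pi/2}\,\mathbb E|\langle L^Tg,v\rangle|$. Thus every $N_{ij}$ is a nonnegative mixture of functions $|\langle p,v\rangle|$. Take a predictor $t$ of loss at most $\epsilon$ for $F_\sigma$, and put $e_{ij}=\int_{P_{ij}}|t-F_\sigma|$. Then
$$\int_{H_{ij}}\sigma t\le\frac{S_{ij}}{\mu_{ij}}\int_{P_{ij}}t\le2S_{ij}+10d\,e_{ij}.$$
On $H$ we have $\sigma F_\sigma=\frac32\sigma+\frac12h^m$. Summing over blocks and averaging over the signs yields
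$$0.35\mu h^m\le\mathbb E\int_H\sigma F_\sigma\le C\sum_{i,j}\sqrt{\nu\mu_{ij}}+(10d+1)\epsilon\le CK\sqrt\nu+(10d+1)\epsilon.$$
Choose $h\asymp\epsilon^{1/m}$ so that the left side is at least twice the last term. Then $K\ge c\epsilon/\sqrt\nu$, which is the claimed bound. $\square$

### 4.3. Derivation for Convex Regions

**Lemma 3.** *Let $D\subset\mathbb R^n$ be bounded and convex, with diameter $\delta$. For every point $z_0$ and every convex function $g$,*
$$\int_D|z-z_0|\,dz\ge c_n\delta\operatorname{vol}D,\qquad\int_D\big|g(z)+|z|^2\big|\,dz\ge c_n\delta^2\operatorname{vol}D.$$

*Proof.* Choose $p,p'\in D$ with $|p-p'|\ge\delta/2$. Put $u=(p-p')/4$ and $D'=\frac12D+\frac14(p+p')$. The sets $D'$ and $D'\pm u$ lie in $D$ and have volume $2^{-n}\operatorname{vol}D$. With $\Gamma=g+|\cdot|^2$, integrate over $z\in D'$ the inequalities
$$|z+u-z_0|+|z-u-z_0|\ge2|u|,\qquad\Gamma(z+u)+\Gamma(z-u)-2\Gamma(z)\ge2|u|^2.\qquad\square$$

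*Proof of the lower bounds in Theorem 1(a) and (b).* By John's theorem, there are centered ellipsoids $E_i$ and points $c_i$ with $c_i+E_i\subset\overline{X_i}\subset c_i+dE_i$. Let $a_{i,1}\ge\dots\ge a_{i,d}$ be the semi-axes of $E_i$. Define $E'_j$, $c'_j$ and $b_{j,l}$ in the same way for $Y_j$. Draw $i$ and $j$ independently, with probabilities proportional to $\operatorname{vol}X_i$ and $\operatorname{vol}Y_j$.

*Regions must be short.* The function $N_{ij}(x-y)$ is convex in $(x,y)$. Applying the second inequality of Lemma 3 to $4(t-F_*)$ on each $P_{ij}$ gives
$$\mathbb E\,(a_{i,1}^2+b_{j,1}^2)\le C\epsilon.\tag{3}$$

*Regions must be thin.* Fix $i,j$, and put
$$\beta=\min(a_{i,k+1},b_{j,k+1}),\qquad P'=(c_i+E_i/2)\times(c'_j+E'_j/2).$$
The $k+1$ longest axes of the two ellipsoids span a subspace $S\subset\mathbb R^{2d}$ of dimension $2k+2\ge d$. For $(x,y)\in P'$, the subspace $\{(x',y'):x'-y'\in\mathbb R(x-y)\}$ has dimension $d+1$. It therefore contains a unit vector $u\in S$. The two points $(x,y)\pm\beta u/4$ lie in $P_{ij}$ and have the same $w$.

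For fixed $w$, the pair $(x,y)$ is a linear function of $\xi$ of norm at most $3$. Thus every fiber $\{\xi:(w,\xi)\in P_{ij}\}$ is convex, and those that meet $P'$ have diameter at least $c\beta$. Applying the first inequality of Lemma 3 on these fibers gives
$$\int_{P_{ij}}|\xi-\hat\xi_{ij}(w)|\ge c\beta\operatorname{vol}P'\ge c\beta\operatorname{vol}P_{ij}.$$
By (1), $\mathbb E\min(a_{i,k+1},b_{j,k+1})\le C\epsilon$. Markov's inequality and independence give
$$\Pr(a_{i,k+1}>C_3\epsilon)\,\Pr(b_{j,k+1}>C_3\epsilon)\le4^{-d-1}$$
for a large constant $C_3$. The two sides play the same role from here on, so assume
$$\Pr(a_{i,k+1}>C_3\epsilon)\le2^{-d-1}.\tag{4}$$

By (3) and (4), with probability at least $1/2$ we have $a_{i,1}\le C\sqrt\epsilon$ and $a_{i,k+1}\le C\epsilon$. Such a set $X_i$ has volume at most $C\epsilon^{k/2}\epsilon^{d-k}$. This proves the bound in (b).

For (a), consider the regions that meet the box concentric with $X$ and half its size. They have probability at least $2^{-d}$. Contracting such a region by a fixed factor toward one of its points in that box gives a subset of $X_i$. By roundness, $a_{i,d}\ge c\operatorname{diam}R_i$. So by (4), regions of diameter at most $C\epsilon$ have probability at least $2^{-d-1}$. Hence $K\ge c\epsilon^{-d}$. $\square$

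### 4.4. Derivation for Bounded Local Models

*Proof of Theorem 2.* Take $\rho_0(x,y)=\phi(8|x-y|)$, which equals $1$ when $|x-y|\ge1/4$. Let $U_0$ be the ball of radius $1/20$ at the center of $U$, and put $e(x)=\int_U|t(x,y)-\rho_0(x,y)|\,dy$.

Let $x\ne x'$ be points of $U_0$ in the same region, and write $x'-x=\delta u$ with $|u|=1$. Consider the points
$$y=x-\lambda u+z,\qquad\lambda\in[\tfrac14,\tfrac13],\quad z\perp u,\quad|z|\le\frac1{20\Lambda}.$$
They lie in $U$, fill a volume $c\Lambda^{-(d-1)}$, and satisfy $\rho_0(x,y)=\rho_0(x',y)=1$.

With $s=\delta/\lambda\in[3\delta,1]$, we have $x'-y=(1+s)(x-y)+sz$. Both pairs use the same seminorm, which is at most $\Lambda|\cdot|$. Hence $t(x',y)\ge(1+s)t(x,y)-s/20$, and so
$$2|t(x,y)-1|+|t(x',y)-1|\ge\tfrac{19}{20}s\ge\delta.$$
Integrating in $y$ gives $2e(x)+e(x')\ge c\Lambda^{-(d-1)}|x-x'|$.

Now draw $x$ uniformly in $U_0$, and $x'$ uniformly in the part of $U_0$ that lies in the region of $x$. Both points are uniform in $U_0$. With probability at least $1/2$, that part has volume at least $\operatorname{vol}U_0/(2K)$. Therefore $\mathbb E|x-x'|\ge cK^{-1/d}$, and taking expectations finishes the proof. $\square$

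## 5. Skew Partitions

### 5.1. Regions and local models

**Regions.** Fix a dimension $q$, a length $h$ with $1/h$ an integer, and a thickness $\tau\le h$. Cut $U$ into cubes $Q$ of side $h$ with centers $c_Q$. Give each cube an orthogonal matrix $O_Q$, and write its points as $c_Q+O_Q(s,z)$ with $s\in\mathbb R^q$ and $z\in\mathbb R^{d-q}$. We subdivide $Q$ using the grid of side $\tau$ in $\mathbb R^{d-q}$.

- A *flat* region consists of the points for which $z$ lies in a given grid cell. It is convex.
- A *curved* region consists of the points for which $z-(|s|^2,0,\dots,0)$ lies in a given grid cell.

In both cases the number of regions is at most
$$Ch^{-q}\tau^{-(d-q)}.\tag{5}$$
Let $T$ consist of the first $q$ columns of $O_Q$, and let $\mathbf n$ be the next column. Each region has a base point $b$, within $Ch$ of $c_Q$, such that its points are
$$x=b+Ts+O(\tau)\ \ \text{(flat)},\qquad x=b+Ts+|s|^2\mathbf n+O(\tau)\ \ \text{(curved)},$$
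with $|s|\le Ch$. Primes will denote the same objects for the region of $y$, and we put $r=|b-b'|$.

**Local models.** Let $1/\delta$ be an integer, and let $a_1,\dots,a_J$ be the points of $\delta\mathbb Z^d$ on the boundary of $[-1,1]^d$. Thus $J\le C\delta^{-(d-1)}$. Our models are
$$0,\qquad\Lambda|v|,\qquad\Lambda|\langle a_z,v\rangle|\quad(1\le z\le J),$$
where $\Lambda$ is a large constant times $1/\delta$. Every nonnegative combination used below has total coefficient $O(1/\delta)$. It is therefore a convex combination of these models, with the unused weight placed on $0$.

In each construction, $J+2$ is at most the claimed bound on $K$. We define the weights for $i\le j$ and extend them by symmetry.

Triangulate the boundary of $[-1,1]^d$ using the vertices $a_z$, with each simplex inside one grid cell. For $p\ne0$, let $\omega_z$ be the barycentric coordinates of $p/\|p\|_\infty$, and put
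$$[p](v)=\|p\|_\infty\sum_z\omega_z|\langle a_z,v\rangle|.$$

**Lemma 4.** *Let $\eta=\sqrt d\,\delta|p||v|$. Then $[p](v)$ differs from $|\langle p,v\rangle|$ by at most $\eta$, and equals it when $|\langle p,v\rangle|\ge\eta$.*

*Proof.* The numbers $\|p\|_\infty\langle a_z,v\rangle$ with $\omega_z>0$ lie within $\eta$ of their weighted mean $\langle p,v\rangle$. If $|\langle p,v\rangle|\ge\eta$, no two of them have opposite signs. $\square$

**The crude rule.** On any block, pick a pair $x_0\ne y_0$ and predict $\rho(x_0,y_0)|v|/|x_0-y_0|$. Since $\rho$ is Lipschitz, the error is at most $Ch$. Applied to undivided cubes, this proves the upper bound in Theorem 1(a).

We write $\sigma_{\min}$ for the least singular value. The next standard estimate shows that random frames are usually skew.

**Lemma 5.** *Let $S,S'$ be independent uniformly random $d\times j$ matrices with orthonormal columns, where $2j<d$. For $0<|v|\le\sqrt d$,*
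$$\Pr\big(\sigma_{\min}[v,S,S']\le\eta\big)\le C(\eta/|v|)^{d-2j}.$$

*Proof.* By scaling and rotation invariance, we may take $v$ uniform on the unit sphere. Polar decomposition of the three groups of columns writes a standard Gaussian $d\times(2j+1)$ matrix as $\mathcal G=[v,S,S']D$, with $D$ independent of $[v,S,S']$. Since $\|D\|_2\le C$ with probability at least $1/2$, the probability in question is at most $2\Pr(\sigma_{\min}\mathcal G\le C\eta)$.

On the latter event, some column of $\mathcal G$ lies within $C\eta$ of the span of the others. Each such distance is the norm of a standard Gaussian vector in dimension $d-2j$. $\square$

### 5.2. Derivation for Flat Regions

Take $q=k$, $\tau=h^2$ and $\delta=h$. By (5), $K\le Ch^{-(2d-k)}$. Define
$$\theta(x,y)=\sigma_{\min}[x-y,T,T'].$$

**Lemma 6.** *For every $\rho\in\mathcal T_m(A)$, there is a predictor with at most $d+1$ nonzero weights per block such that*
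$$|t(x,y)-\rho(x,y)|\le\frac{Ch^2}{\theta(x,y)+h}.$$

*Proof.* On a block, let $B=[b-b',T,-T']$ and $\theta=\sigma_{\min}B$. Then $\theta\le\min(1,r)$, $|\theta-\theta(x,y)|\le Ch$, and
$$v=B(1,s,s')+O(h^2).$$
Let $C_0$ be a large constant. If $\theta<C_0h$, the crude rule suffices.

Otherwise $r\ge C_0h$, so $|v|\asymp r$ on the block. Taylor expansion at $(b,b')$ gives a vector $\pi$ with $|\pi|\le C$ and
$$\rho(x,y)=\langle\pi,(1,s,s')\rangle+O(h^2/r).$$
Solve $B^Tp=\pi$ with $|p|\le C/\theta$. Then $\langle p,v\rangle=\rho(x,y)+O(h^2/\theta)$.

We have $\rho(x,y)\ge cr$, while $h^2/\theta$ and $\delta|p||v|$ are both at most $Cr/C_0$. These constants do not depend on $C_0$. For $C_0$ large, Lemma 4 therefore gives $[p](v)=\langle p,v\rangle$ throughout the block. We predict $[p](v)$. $\square$

*Proof of the upper bound in Theorem 1(b).* By Lemma 6, the loss is at most $Ch^2I$, where
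$$I=\int_{U^2}\frac{dx\,dy}{\theta(x,y)+h}.$$
The integral $I$ does not depend on the target.

*Random frames.* Choose the $O_Q$ independently and uniformly. Pairs in the same cube contribute at most $h^{d-1}$ to $I$. For the other pairs,
$$\mathbb E\frac1{\theta(x,y)+h}=\int_0^\infty\frac{\Pr(\theta(x,y)\le\eta)}{(\eta+h)^2}\,d\eta.$$
By Lemma 5, this is at most $C/|v|$ when $d$ is even, since then $d-2k=2$. It is at most $C\log(1/h)/|v|$ when $d$ is odd. Hence some choice of frames has $I\le C$ for even $d$, and $I\le C\log(1/h)$ for odd $d$.

*Hopf frames.* Let $d\in\{3,7,15\}$. Write $\mathbb R^d=\mathbb A\times\operatorname{Im}\mathbb A$, where $\mathbb A$ is the algebra of complex numbers, quaternions or octonions, of dimension $k+1$. The map $(a,\lambda)\mapsto(a+\lambda a,\lambda)$ is a diffeomorphism. Let $a(x)$ be the first component of its inverse. In the cube $Q$, let $T$ span the subspace
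$$\{(\zeta a(c_Q),\zeta):\zeta\in\operatorname{Im}\mathbb A\}.$$

Take two cube centers $(a+\lambda a,\lambda)$ and $(a'+\lambda'a',\lambda')$. Add $\alpha\in\mathbb R$ times their difference to $(\zeta a,\zeta)+(\zeta'a',\zeta')$. With $\gamma=\zeta+\alpha\lambda$ and $\gamma'=\zeta'-\alpha\lambda'$, the result is
$$\big((\alpha+\gamma)(a-a')+(\gamma+\gamma')a',\ \gamma+\gamma'\big).$$
The norm of $\mathbb A$ is multiplicative, so $|(\alpha+\gamma)(a-a')|=(\alpha^2+|\gamma|^2)^{1/2}|a-a'|$. As $a,a',\lambda,\lambda'$ are bounded, the displayed vector has norm at least
$$c\big(|a-a'|(|\alpha|+|\gamma|)+|\gamma+\gamma'|\big)\ge c|a-a'|\,(|\alpha|+|\zeta|+|\zeta'|).$$
Moving from the centers to $x$ and $y$ changes both $\theta$ and $|a-a'|$ by $O(h)$. Hence
$$\theta(x,y)+h\ge c|a(x)-a(y)|.$$
For uniform $x$, the variable $a(x)$ has a bounded density in dimension $k+1\ge2$. It follows that $I\le C$.

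Finally, take $h^2$ to be a small multiple of $\epsilon$ when $I\le C$, and of $\epsilon/\log(1/\epsilon)$ otherwise. $\square$

### 5.3. Derivation for Curved Regions

A seminorm restricted to a flat plate is convex, which is the source of the limit (3). On curved plates, the concave function $-|s|^2-|s'|^2$ becomes a linear function of $x-y$. This lets us fit Taylor polynomials of higher degree.

*Proof of the upper bound in Theorem 1(d).* Take curved regions with independent uniform frames and
$$q=\lfloor d/2\rfloor-2,\qquad h\asymp\epsilon^{1/m},\qquad\tau=\epsilon,\qquad\delta\asymp\sqrt\epsilon/\log(1/\epsilon).$$
By (5), $K\le C\epsilon^{-(d-q+q/m)}$. Since $q\ge(d-5)/2$, this is within the claimed bound. It suffices to obtain loss $C\epsilon$ and then rescale $\epsilon$.

On a block, put
$$B=[b-b',T,-T',\mathbf n,-\mathbf n'],\qquad\theta=\sigma_{\min}B,\qquad u=(s,s'),\qquad\zeta(u)=(1,s,s',|s|^2,|s'|^2).$$
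Then $v=B\zeta(u)+O(\tau)$, and $|u|\le H$ for some $H\asymp h$. Call the block *good* if $r\ge C_0h$ and $\theta r^2\ge C_0\delta$. The large constant $C_0$ is fixed at the end of Step 2, and no constant before that point depends on it. On blocks that are not good, we use the crude rule.

*Step 1: decomposing the target on a good block.* Let
$$F(u)=\rho(b+Ts+|s|^2\mathbf n,\ b'+T's'+|s'|^2\mathbf n').$$
Then $\rho(x,y)=F(u)+O(\tau)$. For $|u|\le H$ and $|\alpha|\le m$, we have $|\partial^\alpha F(u)|\le Cr^{1-|\alpha|}$.

Powers of linear forms span the homogeneous polynomials of each degree. So we can fix finitely many unit vectors $e_l\in\mathbb R^{2q}$ whose $i$-th powers $\langle e_l,u\rangle^i$ span those of degree $i$, for every $i<m$. After adding vectors, we may assume that the $e_l$ form a union of orthonormal bases. Then $\sum_l\langle e_l,u\rangle^2$ is a constant multiple of $|u|^2$. Taylor's formula gives
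$$F(u)=F(0)+\langle\nabla F(0),u\rangle+\sum_lg_l(\langle e_l,u\rangle)+O(h^mr^{1-m}),$$
where the $g_l$ are polynomials with $g_l(0)=g_l'(0)=0$ and $|g_l''|\le C_4/r$ on $[-H,H]$.

Put $G_l(z)=g_l(z)+C_4z^2/(2r)$, so that $0\le G_l''\le2C_4/r$. On $[-H,H]$, the function
$$G_l(z)-\frac12\int_{-H}^H|z-\beta|\,G_l''(\beta)\,d\beta$$
is affine, with constant term $O(h^2/r)$ and slope $O(h/r)$. The affine terms and the multiple of $|u|^2$ are linear in $\zeta(u)$. Collecting them, we obtain
$$F(u)=\langle\pi,\zeta(u)\rangle+\frac12\sum_l\int_{-H}^H|\langle e_l,u\rangle-\beta|\,G_l''(\beta)\,d\beta+O(h^mr^{1-m}).\tag{6}$$
Here $|\pi|\le C/r$ and $\langle\pi,\zeta(u)\rangle=F(0)+O(h)\ge cr$.

*Step 2: the predictor.* Take the least-norm solutions of $B^Tp=\pi$ and $B^Tp_{l,\beta}=(-\beta,e_l,0,0)$. They satisfy $|p|\le C/(r\theta)$ and $|p_{l,\beta}|\le C/\theta$. We predict
$$N(v)=[p](v)+\frac12\sum_l\int_{-H}^H[p_{l,\beta}](v)\,G_l''(\beta)\,d\beta.$$
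This is a nonnegative combination of the local models, with total coefficient $O(1/\delta)$.

We have $\langle p,v\rangle=\langle\pi,\zeta(u)\rangle+O(\tau/(r\theta))$. On a good block, $\tau/(r\theta)$ and $\delta|p||v|$ are both at most $Cr/C_0$. We fix $C_0$ large enough that Lemma 4 gives $[p](v)=\langle p,v\rangle$.

*Step 3: the error on a good block.* We have $\langle p_{l,\beta},v\rangle=\langle e_l,u\rangle-\beta+O(\tau/\theta)$. By Lemma 4 and $\tau\le\delta$, replacing $|\langle p_{l,\beta},v\rangle|$ by $[p_{l,\beta}](v)$ has an effect only when $\beta$ lies in an interval of length $C\delta/\theta$. The effect is at most $C\delta/\theta$. Comparing with (6) gives
$$|N(v)-\rho(x,y)|\le C\Big(h^mr^{1-m}+\frac{\tau}{r\theta}+\frac{\delta^2}{r\theta^2}\Big).\tag{7}$$

*Step 4: averaging over the frames.* Blocks with $r<C_0h$ contribute at most $Ch^{d+1}\le C\epsilon$ to the loss. On the other blocks, $r\asymp|v|$ and the two cubes are distinct. Put
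$$\vartheta=\sigma_{\min}[x-y,T,-T',\mathbf n,-\mathbf n'].$$
Up to $O(\tau)$, this matrix is $B$ times the identity matrix with its first column replaced by $\zeta(u)$. Hence $\vartheta\le C(\theta+\tau)$.

For fixed $x,y$ in distinct cubes, Lemma 5 with $j=q+1$ gives $\Pr(\vartheta\le\eta)\le C\eta^2/|v|^2$, because $d-2j\ge2$. It follows that
$$\mathbb E\frac1{\vartheta+\delta}\le\frac C{|v|},\qquad\mathbb E\frac1{(\vartheta+\delta)^2}\le\frac{C\log(1/\delta)}{|v|^2}.$$

On good blocks $\vartheta+\delta\le C\theta$, so these estimates control (7). On the remaining blocks with $r\ge C_0h$, we have $\vartheta\le C\delta/|v|^2$. This event has probability at most $C\delta^2|v|^{-6}$, and the crude rule then has error at most $Ch\le C|v|$.

Altogether, we have an error bound that does not depend on the target. Its expectation at $(x,y)$ is at most
$$C\Big(h^m|v|^{1-m}+\tau|v|^{-2}+\delta^2\log(1/\delta)|v|^{-3}+\delta^2|v|^{-5}\Big).$$
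Since $d\ge6$ and $m\le d$, every term is integrable on $U^2$, and the integral is at most $C\epsilon$. Some choice of frames therefore works for all targets. $\square$

### 5.4. Learning the weights

For the three-dimensional color cube used in [1], the optimal partition is explicit. Cut the cube into small cubes of side $h$. Then cut the small cube with center $(x_1,x_2,x_3)$ into needles of thickness $h^2$ parallel to
$$(x_1x_3-x_2,\ \ x_2x_3+x_1,\ \ 1+x_3^2).$$
The worst-case loss over $\mathcal T_m(A)$ then has order $K^{-2/5}$, against $K^{-1/3}$ for round regions.

The local models have large norms, as Theorem 2 says they must. A standard argument shows that the weights can still be learned.

**Proposition 1.** *Take the $\epsilon$-adequate partition and the local models of Section 5.2, and let $\rho\in\mathcal T_m(A)$. Clip predictions at $A\sqrt d$. Among clipped predictors with at most $d+1$ nonzero weights per block, let $\hat t$ minimize the empirical loss on $n$ independent uniform pairs labeled by $\rho$. With probability at least $1-\eta$,*
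$$\mathcal L(\hat t,\rho)\le\epsilon+C\sqrt{\frac{K^2\log K+\log(1/\eta)}n}.$$

*Proof.* Clipping does not increase the loss, so the class contains a predictor of loss at most $\epsilon$. There are at most $K^{(d+1)K^2}$ choices of supports for the weights. For each choice, the unclipped predictors lie in a linear space of dimension at most $(d+1)K^2$. The clipped class is thus uniformly bounded, with pseudo-dimension $O(K^2)$, and has Rademacher complexity at most $CK/\sqrt n$ [12, Sections 2.2 and 2.6]. The contraction inequality, McDiarmid's inequality and a union bound over the supports complete the proof. $\square$

## 6. Conclusion

For smooth targets, uniform pairs and partitions chosen without labels, round regions are polynomially suboptimal for C2LM once the local models may have large norms. We determined the optimal number of regions up to a constant factor in dimension three, and its exponent for convex regions in every dimension $d\ge3$.

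Several questions remain open. For arbitrary regions and $d\ge4$, our upper and lower exponents differ, by at most an absolute constant in the range of Theorem 1(d). We do not know whether the logarithm in Theorem 1(b) is needed in the other odd dimensions, or what the sharp dependence on $\Lambda$ is in Theorem 2. Finally, the lower bounds of Theorem 1 do not cover partitions learned from the labels.
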